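# Adversarial Training with Structured Priors Can Make Spurious Features Permanent in Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Training (AT) with one structured perturbation per domain has been proposed as a way to reduce reliance on spurious features. Its theoretical support, due to Wang et al. (2022), is a lower bound of order $1/\ln t$ on the ratio of spurious to invariant output under optimal perturbations. Their algorithms instead store each perturbation and refine it by gradient ascent. We show that this difference changes the limit of training. We study linear classifiers trained with full batches on the exponential loss, with a perturbation radius below the margin. On the cow–camel task of Wang et al., for every positive spurious correlation and every sufficiently small learning rate, their algorithm MAT drives the ratio to an explicit positive constant. Its test error can reach 100% where that of Empirical Risk Minimization (ERM) tends to zero. For separable data with linearly independent backgrounds, small radii and small learning rates, we prove a lower bound that covers both norm balls and low-rank priors. Finally, on the two-dimensional task with a fixed small prior, optimal perturbations improve on ERM by at most a constant factor, whereas maximizing a class-balanced loss over a ball gives the rate $O(1/(t\ln t))$.

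## 1 Introduction

A classifier that uses the background of an image can fail when backgrounds and labels are paired differently at test time. Nagarajan et al. [2] showed that this Out-of-Distribution (OOD) failure already arises in a linear cow–camel task. There, gradient descent converges in direction to a classifier that ignores the background [3]. However, the ratio of its spurious output to its invariant output decays only as $\Theta(1/\ln t)$.

Wang et al. [1] proposed to address the problem by AT [4] with a perturbation shared by all samples of a domain. Their method MAT uses a convex combination of $k$ perturbations, and their method LDAT uses a low-rank matrix. Theorem 4.1 of [1] gives a lower bound of order $1/\ln t$ on the same ratio. Under a side condition, its constant is not monotone in the strength of the spurious correlation, and this is interpreted as faster convergence than ERM.

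Two questions remain. First, a lower bound does not determine the true rate. Second, the theorem assumes optimal perturbations, while the algorithms take one ascent step from a stored perturbation. The loss is convex in the perturbation and can have two local maxima, one attacking each class. We show that ascent can stay at one of them forever, long after it has stopped being optimal. The perturbation then acts as a fixed offset for its domain, and the classifier cancels this offset by putting weight on the background.

All our results concern linear classifiers, the exponential loss, full batches, and a radius below the margin. Our contributions are as follows.

- On the cow–camel task with a small learning rate, we find the exact limit of MAT from every initial perturbation. For this algorithm the lower bound $\Omega(1/\ln t)$ improves to a positive constant. With enough domains and large enough backgrounds, an arbitrarily small radius causes 100% test error (Theorem 1).
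- For separable data with linearly independent backgrounds, we bound the reliance from below in terms of the offset that the attack produces. For small radii and learning rates, a standard linearized attack over a norm ball or a low-rank set creates non-vanishing reliance whenever the limit of ERM has none (Theorem 2 and Corollary 1).
- On the two-dimensional task, we determine the exact rate under optimal perturbations for every fixed small prior. It is the rate of ERM times a factor that does not depend on the correlation. Changing only the sign of the perturbation gives $O(1/(t\ln t))$, provided that the prior can move the invariant feature (Theorem 3).

## 2 Related Work

**AT with Shared Perturbations.** Alternating updates of a model and a stored universal perturbation were used by Shafahi et al. [6]. Domain-wise versions appear in [1] and in Xin et al. [5], who relate the linearized objective to invariant risk minimization. Benz et al. [7] observed experimentally that a universal perturbation attacks the classes unequally, and that training against it gives unbalanced robustness. This is the closest precursor of our mechanism. Wang, Pan and Wang [8] analyze perturbations under spurious correlation through a two-stage surrogate of AT. To our knowledge, the limit of training with stored domain-wise perturbations has not been determined before.

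**Implicit Bias of AT.** On separable data, Li et al. [9] proved that sample-wise $\ell_2$ AT with a radius below the margin converges in direction to the max-margin classifier. They obtain polynomial rates by tuning the radius to the training horizon; see also Charles et al. [10]. Later work treats deep networks [11] and large steps [12]. Our results show that convergence to the max-margin classifier can fail for stored, shared perturbations. We identify limits by comparing the growth of an inner product with the growth of the norm. This is the classical perceptron argument, used for gradient descent in [9, 15].

**Failures of Minimax Dynamics.** Jin et al. [14] explain why descent with fast ascent is related to local rather than global minimax points. Balcan et al. [13] show that alternating best responses in sample-wise AT can fail to converge and can keep using non-robust features. In Theorem 1 the direction does converge and the training loss vanishes. The limiting reliance is created by the perturbation itself.

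## 3 Weakness of Stored Perturbations for OOD Generalization

### 3.1 Preliminaries

**Domains and Priors.** There are $m$ training domains $E_1,\dots,E_m$. Each is a finite set of points $(x_i,y_i)\in\mathbb R^D\times\{\pm1\}$ containing both labels, with positive weights $\pi_i$ that sum to one. The loss of a classifier $w$ under a shared perturbation $\delta$ is
$$L_e(w,\delta)=\sum_{i\in E_e}\pi_i\exp\big(-y_i\,w\cdot(x_i+\delta)\big).$$
Norms are Euclidean unless indicated, and $\hat w=w/\|w\|$. A *prior of radius $\epsilon$* is a compact set $\mathcal S$ with $0\in\mathcal S=-\mathcal S$ and $\|\delta\|\le\epsilon$ on $\mathcal S$. We write $h(w)=\max_{\delta\in\mathcal S}w\cdot\delta$.

MAT uses the Euclidean ball, for which $h(w)=\epsilon\|w\|$. LDAT uses the $N\times N$ images in this ball that have rank at most $l$ in each channel. For this prior, $h(w)\ge\epsilon\sqrt{l/N}\,\|w\|$.

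**Domain-wise AT.** Training starts from $w_0=0$, with an arbitrary stored perturbation in $\mathcal S$ for each domain. Step $t=0,1,\dots$ visits the domain $e_t=1+(t\bmod m)$. An *attack* replaces the stored perturbation of this domain by some $\delta_t\in\mathcal S$, and then
$$w_{t+1}=w_t-r\nabla_wL_{e_t}(w_t,\delta_t).\tag{1}$$
We call $L_t=L_{e_t}(w_t,\delta_t)$ the training loss. A *round* is one pass through the $m$ domains.

**The MAT Attack.** For a convex prior, the stored perturbation is $\delta=\sum_{i=1}^k\alpha_i\delta^{(i)}$, where $\delta^{(i)}\in\mathcal S$ and $\alpha$ is a probability vector. Given step sizes $\gamma,\eta>0$ and the gradient $G=\nabla_\delta L_e(w,\delta)$, the update is
$$\delta^{(i)}\leftarrow\Pi_{\mathcal S}\big(\delta^{(i)}+\gamma\alpha_iG\big),\qquad \alpha\leftarrow\Pi_{\rm simplex}\big(\alpha+\eta\,(G\cdot\delta^{(i)})_{i\le k}\big).\tag{2}$$
Here $\Pi$ is Euclidean projection, and both right-hand sides use the old values. On the ball this is Algorithm 1 of [1] with full batches. The projection of $\alpha$ is not written in that pseudocode, but the constraints of MAT require it. The case $k=1$ is the update of [5].

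**The Linearized Attack.** For any prior, one may instead maximize over $\mathcal S$ the linearization of the loss at the stored perturbation. On an $\ell_\infty$ ball this is the gradient sign method. On the prior of LDAT it is a rescaled truncated singular value decomposition of the gradient.

### 3.2 Weakness of Local Attacks

Let $A_e^\pm(w)$ be the part of $L_e(w,0)$ that comes from the label $\pm1$, and put $\theta_e=\frac12\ln(A_e^-/A_e^+)$. Then
$$L_e(w,\delta)=2\sqrt{A_e^+A_e^-}\,\cosh u,\qquad u=\theta_e(w)+w\cdot\delta,\qquad \nabla_\delta L_e=L_e\tanh(u)\,w.\tag{3}$$
An optimal perturbation has $w\cdot\delta=\pm h(w)$, with the sign of $\theta_e(w)$. Gradient ascent follows the sign $\sigma$ of $u$, which also depends on the stored perturbation. In particular, the linearized attack maximizes $\sigma w\cdot\delta$ over $\mathcal S$. We let it use $\sigma=1$ when $u=0$, and return $0$ when $w=0$.

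**Definition 1 (Local attack).** At the stored perturbation $\delta$, let
$$\sigma=\operatorname{sgn}u,\qquad \kappa=L_e(w,\delta)\,|\tanh u|,\qquad g=h(w)-\sigma w\cdot\delta .$$
An attack is *local with constant $c>0$* if, whenever $u\ne0$, its output $\delta^+$ satisfies
$$\Delta:=\sigma w\cdot(\delta^+-\delta)\ \ge\ c\min\{\kappa g^2,\,1/\kappa\}.\tag{4}$$

A local attack keeps the sign of $u$. It raises $|u|$ by $\Delta$ and lowers the *gap* $g$ by the same amount.

**Lemma 1.** *On any convex prior, the MAT attack is local, with a constant depending only on $k,\gamma,\eta,\epsilon$. On any prior, the linearized attack is local with $c=1$. Both remain local, with the same constants, if they are repeated any number of times before each descent step.*

The proof is in Appendix A. In particular, taking more ascent steps does not avoid the lower bounds below.

## 4 Theoretical Analysis

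### 4.1 The Limit of MAT

**Notations.** We write $w_{sp}$ for the projection of $w$ onto the span of the backgrounds. For $p\in(\frac12,1)$ we put $a=\frac12\ln\frac p{1-p}$.

**A Simple OOD Task.** Let $\mu,s_1,\dots,s_J$ be orthogonal, with $\|\mu\|=1$ and $\|s_j\|=\beta>0$. For each $j$ there are two domains:
$$x=y\mu+s_j\ \text{ with }\Pr(y=1)=p,\qquad\qquad x=y\mu-s_j\ \text{ with }\Pr(y=-1)=p .$$
For $J=1$ and $D=2$ these are the grass and desert domains of [1]. The max-margin classifier is $\mu$, with margin $1$. Hence ERM and sample-wise $\ell_2$ AT of radius below $1$ converge in direction to $\mu$ when run with small steps [3, 9]. We measure reliance on the background by
$$\mathcal R(w)=\frac{\beta\|w_{sp}\|}{|w\cdot\mu|}.$$
For $J=1$ this is the absolute value of the ratio studied in [1, 2].

Let $\nu=(s_1+\dots+s_J)/(\beta\sqrt J)$. The test domain consists of the points $x=y(\mu-\beta\nu)$. Its background is a blend of the training backgrounds and has the same norm as they do. For $J=1$ it is the usual domain with the correlation reversed.

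**Theorem 1.** *Consider this task with $p\in(\frac12,1)$. Let $\mathcal S$ be the Euclidean ball of radius $\epsilon\in(0,1)$, and let the attack be local with constant $c$. There is $r_0=r_0(p,\beta,J,\epsilon,c)>0$ such that, for every $r\in(0,r_0]$ and all initial perturbations, $L_t\to0$ and*
$$\hat w_t\to\bar w:=\cos\varphi\,\mu+\sin\varphi\,\nu,\qquad \varphi=\arcsin\min\Big\{\frac{\epsilon\sqrt J}{\beta},\ \frac{\beta}{\sqrt{J+\beta^2}}\Big\}.\tag{5}$$
*Consequently $\mathcal R(w_t)\to\beta\tan\varphi>0$. If moreover $\beta^4>J$ and $\epsilon\sqrt J>\beta/\sqrt{1+\beta^2}$, then $w_t$ misclassifies the whole test domain for all large $t$.*

The proof is in Appendix B. Its main step shows that the attack always targets the majority class of each domain. Descent responds by increasing the background weight. The offset $\epsilon\|w_t\|$ keeps growing, so this weight never overtakes it and $u$ never changes sign.

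**Remark.** The limit does not depend on $p$, $k$, $\gamma$ or $\eta$. For small $\epsilon$ it satisfies $\bar w\cdot s_j=\epsilon$, so the background cancels the perturbation exactly, and
$$\lim_{t\to\infty}\mathcal R(w_t)=\frac{\epsilon\sqrt J}{\sqrt{1-J\epsilon^2/\beta^2}} .$$
In this range, adding training domains increases the reliance. The margin of $\bar w$ under the worst domain-wise perturbation is $\cos\varphi-2\epsilon$, which is below the value $1-\epsilon$ attained by the limit of ERM.

Complete failure occurs in two dimensions for $\beta=2$ and $\epsilon=0.9$. It occurs for any $\epsilon\in(0,1)$ if $J\ge\epsilon^{-2}$ and $\beta>J^{1/4}$.

The same limit holds for the prior of LDAT with the linearized attack, if $\mu,s_1,\dots,s_J$ are supported on one row of one channel. By induction all iterates are then supported on that row, and the attack agrees with the one on the ball.

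### 4.2 A Lower Bound for General Data and Priors

We now allow arbitrary invariant features and weights. Suppose that $x_i=x_{inv,i}+s_e$ for $i\in E_e$. Assume that the backgrounds $s_1,\dots,s_m$ are linearly independent and orthogonal to every $x_{inv,i}$. Assume also that the pooled data are separable by a hyperplane through the origin, with maximum margin $M_0>0$. Put
$$R=\max_i\|x_i\|,\qquad \beta_0=\min_{\|f\|_1=1}\Big\|\sum_ef_es_e\Big\|>0 .$$

Let $(w^*,\iota)$ solve the max-margin problem with a free intercept in each domain:
$$M=\max_{\|w\|\le1,\ \iota\in\mathbb R^m}\ \min_{e,\ i\in E_e}\ y_i(w\cdot x_{inv,i}+\iota_e).\tag{6}$$
We have $M\ge M_0$ and $\|w^*\|=1$. The optimality conditions give a probability vector $q^*$, supported on points that attain the minimum, such that
$$\sum_iq_i^*y_ix_{inv,i}=Mw^*,\qquad \sum_{i\in E_e}q_i^*y_i=0\quad\text{for all }e.\tag{7}$$
Call a domain *active* if $q^*$ gives it positive mass. Let $\delta_t^e$ be the stored perturbation of domain $e$ after the attack of step $t$.

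**Theorem 2.** *For such data, let the prior have radius $\epsilon<\min\{M_0,\beta_0\}$ and satisfy $h(w)\ge\lambda\|w\|$ for all $w$, where $\lambda>0$. There is a constant $C$, depending only on the data, $\epsilon$ and $\lambda$, with the following property. For every local attack, every run with $L_t\to0$, and every active domain $e$,*
$$\limsup_{t\to\infty}\frac{\|w_{t,sp}\|}{\|w_t\|}\ \ge\ \frac1C\,\limsup_{t\to\infty}\big(\hat w_t\cdot\delta_t^e-\iota_e\big)^2.\tag{8}$$
*The hypothesis $L_t\to0$ holds automatically if $\epsilon\le M_0^3/(24R^2)$ and $r$ is sufficiently small.*

The proof is in Appendix C. Thus the classifier can forget the backgrounds only if the attack ends up supplying $\iota_e$, the intercept that maximizes the margin.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that the max-margin classifier of the pooled data has $w_{sp}=0$. Then the linearized attack gives*
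$$\limsup_{t\to\infty}\|w_{t,sp}\|/\|w_t\|\ge\lambda^2/C.$$

*Proof.* Let $q$ be a dual vector of the max-margin classifier. Since $w_{sp}=0$, we have $\sum_e\big(\sum_{i\in E_e}q_iy_i\big)s_e=0$. By linear independence, $q$ satisfies (7), so this classifier solves (6) with $\iota=0$. Whenever domain $e$ is visited, $|w_t\cdot\delta_t^e|=h(w_t)\ge\lambda\|w_t\|$. Now apply (8). ∎

**Remark.** The corollary covers every small $\ell_q$ ball and the prior of LDAT at every rank. Its hypothesis on the max-margin classifier holds, by uniqueness, if each domain is closed under $(x_{inv},y)\mapsto(-x_{inv},-y)$. With uniform weights such data have no correlation between background and label, yet the attack creates reliance.

For the one-step update (2), the alternative in (8) cannot be excluded from every initialization. On these symmetric data, a perturbation initialized at exactly zero never moves.

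### 4.3 Exact Rates under Global Attacks

The *optimal attack* returns a global maximizer of $L_e(w,\cdot)$ over $\mathcal S$, as assumed in Theorem 4.1 of [1]. The *balanced attack* maximizes the same loss after giving each class total weight $\frac12$. In both cases the descent step (1) uses the original weights.

**Theorem 3.** *Consider the task of Section 4.1 with $J=1$, $D=2$ and $p\in(\frac12,1)$. Fix any prior of radius $\epsilon<\min\{1,\beta\}$, and let $r$ be sufficiently small.*

1. *Under the optimal attack, $\ \mathcal R(w_t)\ln t\to(1-h(\mu))\,a$.*
2. *Under the balanced attack, if $h(\mu)>0$, then $\ \mathcal R(w_t)=O\big(1/(t\ln t)\big)$.*

The proof is in Appendix D. ERM is the case $\mathcal S=\{0\}$ of the first part.

| Attack | Reliance $\mathcal R(w_t)$ |
|---|---|
| None (ERM) | $\sim a/\ln t$ |
| Local, including MAT | $\to\beta\tan\varphi>0$ |
| Optimal | $\sim(1-\epsilon)\,a/\ln t$ |
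| Balanced | $O(1/(t\ln t))$ |

*Table 1: Reliance on the two-dimensional task, for the Euclidean ball with $0<\epsilon<\min\{1,\beta\}$ and a small learning rate.*

**Remark.** For optimal perturbations, the order $1/\ln t$ in [1] is tight. The true constant is strictly increasing in $p$, exactly as for ERM. The non-monotonicity of the bound in [1] is therefore not a property of the asymptotic rate.

The three attacks in Table 1 all use asymptotically the perturbation $\pm\epsilon\hat w_t$, and differ only in its sign. Class balancing is a familiar remedy for spurious correlation [16]. On this task it suffices to apply it to the choice of that sign.

## 5 Conclusion

We determined how far the convergence bound for structured AT can be improved in the linear model that motivates it. On the cow–camel task, with a small fixed radius and learning rate, optimal perturbations give a constant-factor gain over ERM. Stored perturbations make the reliance permanent, and a related obstruction holds for general separable data with independent backgrounds.

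Our analysis does not cover mini-batches, deep networks, or the one-step factorized update of LDAT. It does not contradict the experiments of [1], but it shows that faster convergence of MAT in this linear model cannot be their explanation.

## A Basic Estimates and Proof of Lemma 1

**The descent step.** Let $u_t$ be the value of $u$ at $(w_t,\delta_t)$. Put $T_t=\tanh u_t$, $\ell_t=rL_t$ and $\tau_t=\sum_{n<t}\ell_n$. If $q_i$ is the share of point $i$ in the loss $L_t$, then
$$w_{t+1}=w_t+\ell_td_t,\qquad d_t=\sum_{i\in E_{e_t}}q_iy_i(x_i+\delta_t),\qquad \sum_iq_iy_i=-T_t.\tag{9}$$
Let $w^\circ$ be the unit max-margin classifier, with margin $M_0>\epsilon$, and let $V=\max_i\|x_i\|+\epsilon$. For every attack we have $\|d_t\|\le V$ and $w^\circ\cdot d_t\ge M_0-\epsilon$. Hence
$$(M_0-\epsilon)\tau_t\le w^\circ\cdot w_t\le\|w_t\|\le V\tau_t.\tag{10}$$
Moreover $\tau_t\to\infty$. Otherwise $w_t$ would be bounded, so $\ell_t$ would be bounded away from zero, a contradiction.

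Finally, $\sqrt{1+x}\le1+x/2$ gives, for $w\neq0$, $\ell\ge0$ and $\|d\|\le V$,
$$\|w+\ell d\|\le\|w\|+\ell\,\frac{w\cdot d+\ell V^2/2}{\|w\|}.\tag{11}$$

**Projected ascent on a linear function.** Let $\mathcal K$ be compact and convex, with diameter at most $\Lambda$. Let $x\in\mathcal K$, $\omega>0$ and $x^+=\Pi_{\mathcal K}(x+\omega f)$. Put $P=f\cdot(x^+-x)$ and $H=\max_{x'\in\mathcal K}f\cdot(x'-x)$. Then
$$P\ge\frac{\|x^+-x\|^2}{\omega},\qquad P\ge\min\Big\{\frac H2,\ \frac{\omega H^2}{4\Lambda^2}\Big\}.\tag{12}$$
Indeed, the projection satisfies $\omega f\cdot(x'-x^+)\le(x^+-x)\cdot(x'-x^+)$ for all $x'\in\mathcal K$. Taking $x'=x$ gives the first bound. Taking a maximizer gives $\omega(H-P)\le\Lambda\sqrt{\omega P}$, which gives the second.

**Proof of Lemma 1.** Note that $g\ge\min\{\kappa g^2,1/\kappa\}$, since $g$ is the geometric mean of these two numbers. The linearized attack has $\Delta=g$, so it is local with $c=1$.

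For MAT, let $g_i=h(w)-\sigma w\cdot\delta^{(i)}$, so that $g=\sum_i\alpha_ig_i$. Marking updated values by $+$, we have $\Delta=\Delta_1+\Delta_2$, where
$$\Delta_1=\sum_i(\alpha_i-\alpha_i^+)g_i,\qquad \Delta_2=\sum_i\alpha_i^+(g_i-g_i^+).$$
By (3), the updates (2) are projected ascent steps on linear functions, with step sizes $\gamma\kappa\alpha_i$ and $\eta\kappa$. So (12) gives $\Delta_1\ge0$ and $g_i^+\le g_i$. There are three cases.

- If $\min_ig_i\le g/2$, then $\Delta_1\ge\min\{g/4,\ \eta\kappa g^2/32\}$.
- If $\|\alpha^+-\alpha\|\ge1/(2\sqrt k)$, then $\Delta_1\ge1/(4k\eta\kappa)$.
- Otherwise $\alpha^+\cdot\alpha\ge1/(2k)$, because $\|\alpha\|\ge1/\sqrt k$. Every $g_i$ exceeds $g/2$, so $g_i-g_i^+\ge\alpha_i\min\{g/4,\ \gamma\kappa g^2/(64\epsilon^2)\}$. Thus $\Delta_2$ is at least $1/(2k)$ times this minimum.

Each case implies (4). Further repetitions of either attack keep the sign of $u$ and add nonnegative amounts to $\Delta$. ∎

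## B Proof of Theorem 1

Negating $x$, $y$ and $\delta$ in one domain preserves its loss and the condition (4). We may therefore assume that both domains with index $j$ have $x=y\mu-s_j$ and $\Pr(y=-1)=p$. For such a domain,
$$u=a-w\cdot s_j+w\cdot\delta,\qquad L_e=\exp(-w\cdot\mu)\frac{\cosh u}{\cosh a},\qquad d_t=\mu+T_t(s_j-\delta_t).\tag{13}$$
Let $\bar s=\frac1J\sum_js_j$, and define
$$U(w)=a-w\cdot\bar s+\epsilon\|w\|,\qquad \Lambda(w)=\exp(-w\cdot\mu)\frac{\cosh U(w)}{\cosh a}.$$
Let $w^\perp$ be the projection of $w$ onto the span of the vectors $s_j-\bar s$. The numbers $b_j=w\cdot(s_j-\bar s)=w^\perp\cdot s_j$ satisfy $\sum_jb_j=0$ and $\sum_jb_j^2=\beta^2\|w^\perp\|^2$. Put
$$u_*=\min\Big\{\frac a2,\ \frac{\epsilon(1-\epsilon)}{3V^3}\Big\},\qquad K=\max_{\|w\|\le2}\Lambda(w).$$

Constants in $O(\cdot)$ depend only on $p,\beta,J,\epsilon$. We choose $\zeta>0$ small in terms of these parameters. We then choose $r_0\le\zeta^3$ small in terms of these parameters, $\zeta$ and $c$. We claim that at the start of every round:

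- **(i)** $U(w)\ge u_*$;
- **(ii)** $\epsilon\|w\|-w\cdot\delta\le\zeta^3$ for every stored perturbation $\delta$;
- **(iii)** $\|w^\perp\|\le\zeta$;
- **(iv)** $\Lambda(w)\le K$.

All four hold at $w=0$, whatever the initial perturbations are. Suppose that they hold at the start of a round that goes from $w$ to $w'$. Write $U=U(w)$, $\Lambda=\Lambda(w)$ and $\ell=r\Lambda=O(r)$.

**Estimates within a round.** Suppose that step $t$ of the round visits a domain with index $j$, and that $\|w_t-w\|\le2mV\ell$. By (ii), its stored perturbation satisfies $0\le\epsilon\|w_t\|-w_t\cdot\delta=O(\zeta^3)$. Since $|b_j|\le\beta\zeta$, it follows that
$$u=U-b_j+O(\zeta^3)\ge u_*/2,\qquad L_e=\Lambda\,(1+O(\zeta))\in[\Lambda/2,\,2\Lambda].\tag{14}$$
Thus $\sigma=1$, and the attack can only lower the nonnegative gap $\epsilon\|w_t\|-w_t\cdot\delta$. So (14) also holds after the attack, and the descent step has length at most $2V\ell$.

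By induction, these estimates hold at every step of the round. Since $\sinh(U-b)/\cosh U=\tanh U-b+O(b^2)$ for small $b$, uniformly in $U$, we also obtain
$$\ell_tT_t=\ell\big(\tanh U-b_j+O(\zeta^2)\big),\qquad \epsilon\|w\|-w\cdot\delta_t=O(\zeta^3).\tag{15}$$

**Proof of (i).** If $U\ge2u_*$, then $U(w')\ge2u_*-O(r)\ge u_*$. Otherwise $w\ne0$, and $0<T_t\le3u_*$ throughout the round. By (10), $\hat w\cdot\mu\ge(1-\epsilon)/V$. Therefore
$$\nabla U(w)\cdot d_t=(\epsilon\hat w-\bar s)\cdot\big(\mu+T_t(s_j-\delta_t)\big)\ge\frac{\epsilon(1-\epsilon)}V-3u_*V^2\ge0 .$$
Since $U$ is convex, $U(w')\ge U(w)$.

**Proof of (ii).** The descent steps of the round change the gap of a domain by at most $4mVr\Lambda$ in total. This suffices if the gap starts below $\zeta^3/2$.

Otherwise the gap is at least $\zeta^3/4$ when the domain is attacked. By (14), $\frac\Lambda2\tanh\frac{u_*}2\le\kappa\le2K$. So (4) lowers the gap by at least
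$$c\,\frac\Lambda2\tanh\Big(\frac{u_*}2\Big)\min\Big\{\frac{\zeta^3}4,\ \frac1{2K}\Big\}^2 .$$
This exceeds $4mVr\Lambda$ when $r_0$ is small.

**Proof of (iii).** If $\|w^\perp\|\le\zeta/2$, use $\|w'-w\|=O(r)$. Otherwise, note that $\|w-w^\perp\|\le\|w\|$. So (15) gives
$$w^\perp\cdot\delta_t\ge w\cdot\delta_t-\epsilon\|w\|\ge-O(\zeta^3).$$
We have $w^\perp\cdot\mu=0$ and $0<\ell_tT_t\le2\ell$, and each index $j$ occurs twice in the round. Hence
$$w^\perp\cdot(w'-w)\le2\ell\sum_j\big(\tanh U-b_j+O(\zeta^2)\big)b_j+O(\ell\zeta^3)=\ell\big(-2\beta^2\|w^\perp\|^2+O(\zeta^3)\big).$$
Also $\|w'-w\|^2=O(\ell\zeta^3)$. Since $\|w^\perp\|>\zeta/2$ and $\zeta$ is small, $\|w^\perp\|$ decreases over the round.

**Proof of (iv).** If $\|w\|\le1$, then $\|w'\|\le2$ and we are done. Otherwise (15) gives
$$\|\delta_t-\epsilon\hat w\|^2\le2\epsilon(\epsilon-\hat w\cdot\delta_t)=O(\zeta^3).$$
Summing the steps of the round, we obtain
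$$w'-w=m\ell\,\big(G+O(\zeta)\big),\qquad G=\mu+\tanh(U)(\bar s-\epsilon\hat w)=-\nabla\ln\Lambda(w).$$
Here $\|G\|=O(1)$ and $G\cdot\mu\ge1-\epsilon$. The Hessian of $\ln\Lambda$ is $O(1)$ outside the ball of radius $\frac12$. Therefore
$$\ln\Lambda(w')-\ln\Lambda(w)\le-m\ell\big((1-\epsilon)^2-O(\zeta)\big)<0.$$

This completes the induction. In particular $\ell_t=O(1)$ and $u_t>0$ at every step. Together with (14), this gives
$$u_t=(\epsilon\|w_t\|-w_t\cdot\bar s)_++O(1).\tag{16}$$

**Proof of convergence in direction.** Let $F(w)=w\cdot\mu-(\epsilon\|w\|-w\cdot\bar s)_+$ and $B=\beta/\sqrt J$, so that $\bar s=B\nu$. On the unit sphere, $F$ is a nondecreasing function of $w\cdot\mu$ and $w\cdot\nu$. Its maximum $F^*$ is thus attained at $\cos\vartheta\,\mu+\sin\vartheta\,\nu$ for some $\vartheta\in[0,\pi/2]$. On this arc,
$$F=\min\{\cos\vartheta,\ \cos\vartheta+B\sin\vartheta-\epsilon\}.$$
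This function increases while both $B\sin\vartheta<\epsilon$ and $\tan\vartheta<B$, and decreases afterwards. So $F^*=F(\bar w)\ge1-\epsilon$, with $\bar w$ as in (5).

Since $T_t\in[0,1]$,
$$\bar w\cdot d_t\ge\cos\varphi-T_t(\epsilon-B\sin\varphi)\ge F^* .$$
Hence $\bar w\cdot w_t\ge F^*\tau_t$. On the other hand, $u\tanh u\ge u-1$ for $u\ge0$, so (13) and (16) give
$$w_t\cdot d_t=w_t\cdot\mu+T_t(a-u_t)\le F(w_t)+O(1)\le F^*\|w_t\|+O(1).$$
By (10) and (11), $\|w_t\|\le(F^*+o(1))\tau_t$. Therefore $\bar w\cdot\hat w_t\to1$. By (13) and (16), $L_t\le\exp(-F(w_t)+O(1))\to0$.

Finally, the test margin of $\bar w$ is $\cos\varphi-\beta\sin\varphi$. It is negative exactly when $\sin\varphi>1/\sqrt{1+\beta^2}$. By (5), this is the stated pair of conditions. ∎

## C Proof of Theorem 2

Constants in $O(\cdot)$ depend only on the data, $\epsilon$ and $\lambda$. Terms $o(1)$ may depend on the run.

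**Growth over one round.** Consider a round from $w\ne0$ to $w'$ whose *length* $\ell=\sum_t\ell_t$ is at most $1$. Let $\delta^e$ be the perturbation that it uses for domain $e$. Put $\rho_i=y_iw\cdot(x_i+\delta^e)$ for $i\in E_e$, and let $\rho=\min_i\rho_i$.

We can write $w'-w=\ell\sum_e\sum_{i\in E_e}\tilde q_iy_i(x_i+\delta^e)$, where $\tilde q_i$ is the share of point $i$ in the total loss of the round. All iterates of the round lie within distance $V$ of $w$. So $\tilde q_i=O(\exp(\rho-\rho_i))$, and hence $\sum_i\tilde q_i\rho_i\le\rho+O(1)$. By (11),
$$\|w'\|\le\|w\|+\ell\,\frac{\rho+O(1)}{\|w\|}.\tag{17}$$

Until the last step of the proof, assume $L_t\to0$. Then all late rounds have length at most $1$. Put
$$\xi=\limsup_t\frac{\|w_{t,sp}\|}{\|w_t\|},\qquad z_t^e=w_t\cdot\delta_t^e,\qquad u_t^e=\theta_e(w_t)+z_t^e .$$

**Proof of a bound on the variation of the offsets.** The function $\theta_e$ is $R$-Lipschitz. So descent step $t$ changes $u^e$ by at most $V\ell_t$, and $|u_t^e|\le|\theta_e(0)|+V\tau_t$.

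The attack at step $t$ raises $|u^{e_t}|$ by some $\Delta_t\ge0$ and changes $z^{e_t}$ by $\pm\Delta_t$. This also holds when $u=0$ before the attack. It follows that
$$|u_{t'}^e|\ge|u_t^e|-V(\tau_{t'}-\tau_t)\quad(t'\ge t),\qquad \sum_{n\le t,\ e_n=e}\Delta_n\le2V\tau_t.\tag{18}$$
In particular, the total variation of $z^e$ up to time $t$ is at most $3V\tau_t$.

**Proof that the gaps are negligible.** Let $g_t=h(w_t)-\operatorname{sgn}(T_t)z_t^{e_t}\in[0,2\epsilon V\tau_t]$ be the gap after the attack. Let $\kappa_t$ be the value of $\kappa$ before it. The mean value theorem for $\sinh$, applied in (3), gives
$$L_t|T_t|\le\kappa_t+L_t\Delta_t .$$
Fix $H\ge1$. For large $t$ we have $\kappa_t\le L_t\le1/H$. If also $g_t\ge H$, then $\Delta_t\ge c\kappa_tH^2$. This follows from (4) when $\kappa_t>0$, because the gap before the attack is at least $g_t$, and it is trivial otherwise. At such steps,
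$$\ell_t|T_t|\le r\Big(\frac1{cH^2}+\frac1H\Big)\Delta_t .$$
The steps with $g_n<H$ contribute at most $H\tau_t$ to the sum below. Using (18) for the other steps, and then letting $H\to\infty$, we obtain
$$\sum_{n<t}\ell_n|T_n|g_n=o(\tau_t^2).\tag{19}$$

**Proof of a bound on the class imbalance.** Every $z\in\mathbb R^m$ determines a unique vector $\psi=\sum_ef_es_e$ with $\psi\cdot s_e=z_e$ for all $e$. This vector is linear in $z$. Since $\|\psi\|^2=f\cdot z\le\|\psi\|\|z\|_\infty/\beta_0$, it satisfies $\|\psi\|\le\|z\|_\infty/\beta_0$.

Let $\psi_t$ correspond to $(z_t^e)_{e\le m}$. Then $\|\psi_t\|\le h(w_t)/\beta_0$, and the total variation of $\psi$ up to time $t$ is $O(\tau_t)$. By (9),
$$-\psi_t\cdot(w_{t+1}-w_t)=\ell_tT_t\big(z_t^{e_t}+\psi_t\cdot\delta_t\big)\ge\ell_t|T_t|\Big(\Big(1-\frac\epsilon{\beta_0}\Big)h(w_t)-g_t\Big).$$
The vectors $\psi_n$ lie in the span of the backgrounds. So summation by parts gives
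$$\Big|\sum_{n<t}\psi_n\cdot(w_{n+1}-w_n)\Big|\le O(\tau_t)\max_{n\le t}\|w_{n,sp}\|\le(O(\xi)+o(1))\tau_t^2 .$$
Combining these two displays with (19) and $h(w_n)\ge\lambda(M_0-\epsilon)\tau_n$, we get
$$\sum_{n<t}\ell_n|T_n|\tau_n\le(O(\xi)+o(1))\tau_t^2.$$
Thus, as $x\to\infty$, the steps with $\tau_n\in(x/2,x]$ contribute at most $(O(\xi)+o(1))x$ to $\sum_n\ell_n|T_n|$. Summing over $x=\tau_t,\tau_t/2,\dots$ yields
$$\sum_{n<t}\ell_n|T_n|\le(O(\xi)+o(1))\tau_t.\tag{20}$$

**Proof of a bound on the direction.** By (7), $w^*$ is orthogonal to the backgrounds. So $y_iw^*\cdot x_i\ge M-y_i\iota_e$ for $i\in E_e$, and (9) gives $w^*\cdot d_t\ge M-O(|T_t|)$. With (20),
$$\|w_t\|\ge w^*\cdot w_t\ge(M-O(\xi)-o(1))\tau_t.\tag{21}$$
By (7), the backgrounds and perturbations cancel in $\sum_iq_i^*\rho_i$. Hence every round has
$$\rho\le\sum_iq_i^*\rho_i=Mw^*\cdot w\le M\|w\|.$$
Now (17) gives $\|w_t\|\le(M+o(1))\tau_t$. Together with (10) and (21), this implies
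$$\|\hat w_t-w^*\|\le O(\sqrt\xi)+o(1).\tag{22}$$

**Proof of (8).** Let $\approx$ denote equality up to an error of $(O(\sqrt\xi)+o(1))\tau_t$. By (7), an active domain $e$ contains points of both labels that attain the minimum in (6). So (22) gives $-\ln A_e^\pm(w_t)\approx(M\mp\iota_e)\|w_t\|$. By (3),
$$u_t^e\approx z_t^e-\iota_e\|w_t\|,\qquad -\ln L_e(w_t,\delta_t^e)\approx M\|w_t\|-|u_t^e|.\tag{23}$$

Let $\chi=\limsup_t|u_t^e|/\tau_t\le V$. By (10) and the first relation in (23), it suffices to prove $\chi=O(\sqrt\xi)$. We may therefore assume $\chi>C_1\sqrt\xi$ for a large constant $C_1$.

Take arbitrarily large $t$ with $|u_t^e|\ge\chi\tau_t/2$. Let $t'$ be the last time with $\tau_{t'}\le(1+\frac\chi{4V})\tau_t$. By (18),
$$|u_n^e|\ge\chi\tau_t/4\ge\chi\tau_n/5\qquad(t\le n\le t').$$
Every round satisfies $\rho\le-\ln L_e(w,\delta^e)$. So, by (23) and the choice of $C_1$, every round inside $[t,t']$ has
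$$\rho\le\Big(M-\frac\chi{10V}\Big)\|w\|.$$
These rounds have total length $\frac{\chi}{4V}\tau_t-o(1)$, and all other rounds have $\rho\le M\|w\|$. Summing (17) gives
$$\|w_{t'}\|\le(M+o(1))\tau_{t'}-\frac{\chi^2}{40V^2}\,\tau_t .$$
Since $\tau_{t'}\le\frac54\tau_t$, comparison with (21) gives $\chi^2=O(\xi)$. This proves (8).

**Proof that the loss vanishes.** We now drop the assumption $L_t\to0$ and suppose that $\epsilon\le M_0^3/(24R^2)$. We show by induction that every round has length at most $1$ when $r$ is small. Let the current round start at $w=w_t$, and assume the claim for all earlier rounds.

Averaging the $\rho_i$ against a dual vector of $w^\circ$ shows that $\rho\le(M_0+\epsilon)\|w\|$ in every round. By (17), the norm grows at speed at most $M_0+2\epsilon$ whenever it exceeds a fixed constant. Hence $\|w_t\|\le(M_0+2\epsilon)\tau_t+O(1)$.

By (10), once $\tau_t$ exceeds a constant independent of $r$, we have $\hat w\cdot w^\circ\ge1-3\epsilon/M_0$. Every margin of $\hat w$, under any perturbation in $\mathcal S$, is then at least
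$$M_0-R\sqrt{6\epsilon/M_0}-\epsilon\ge M_0/3 .$$
For smaller $\tau_t$, the iterate $w$ is bounded. In both cases, for all $e$, all $\delta\in\mathcal S$ and all $\tilde w$ within distance $V$ of $w$,
$$L_e(\tilde w,\delta)\le C_2\exp(-M_0\|w\|/3),$$
where $C_2$ does not depend on $r$. If $r\le1/(mC_2)$, then each step of the current round in turn has $\ell_n\le1/m$ and stays within this distance. This completes the induction. The same bound gives $L_t\to0$, because $\|w_t\|\to\infty$. ∎

## D Proof of Theorem 3

Use the normalization (13), with $s=s_1$. Put $v_t=w_t\cdot\mu$ and $b_t=w_t\cdot s$, so that $\mathcal R(w_t)=|b_t|/v_t$. Let $a'=a$ for the optimal attack and $a'=0$ for the balanced attack.

In both cases the attack maximizes $\cosh(a'-b_t+w_t\cdot\delta)$. So there is $\sigma_t\in\{\pm1\}$ with
$$u_t=a-b_t+\sigma_th(w_t),\qquad \sigma_t(a'-b_t)\ge0 .$$
The updates are
$$v_{t+1}-v_t=\ell_t(1-T_t\,\mu\cdot\delta_t),\qquad b_{t+1}-b_t=\ell_tT_t\,(\beta^2-s\cdot\delta_t).$$
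Both factors in parentheses lie between positive constants, because $\epsilon<\min\{1,\beta\}$.

**Proof of bounds on $v_t$.** As long as $b_t\in[-1,a+1]$, we have $h(w_t)=h(\mu)v_t+O(1)$ and $|u_t|=h(\mu)v_t+O(1)$. Therefore
$$L_t=\Theta\big(\exp(-(1-h(\mu))v_t)\big).$$
Since $v_t\ge0$, this gives $|b_{t+1}-b_t|\le1$ for small $r$. Also $u_t<0$ when $b_t>a$, and $u_t>0$ when $b_t<0$. So $b_t$ never leaves $[-1,a+1]$.

The quantity $\exp((1-h(\mu))v_t)$ therefore increases by $\Theta(r)$ at every step. For fixed $r$ we conclude that
$$v_t=\frac{\ln t}{1-h(\mu)}+O(1),\qquad \ell_t=\Theta(1/t).$$

**Proof of the limit of $b_t$ under the optimal attack.** If $b_t\ne a$, then $T_t$ has the sign of $a-b_t$, and $|T_t|\ge\tanh|a-b_t|$. So there are $c_1,c_2>0$ with
$$|b_{t+1}-a|\le\max\Big\{|b_t-a|-\frac{c_1}t\tanh|b_t-a|,\ \frac{c_2}t\Big\}.$$
Since $\sum_t1/t$ diverges, $b_t\to a$. This proves the first part.

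**Proof of the upper bound on $b_t$ under the balanced attack.** Since $h(\mu)>0$, we have $\sigma_tu_t\to\infty$, so $\sigma_tT_t\to1$. Also $\sigma_tb_t\le0$. Hence there are $c_1,c_2>0$ such that, for all large $t$,
$$|b_{t+1}|\le\max\{|b_t|-c_1/t,\ c_2/t\}.$$
Since $\sum_t1/t$ diverges, $|b_t|\le c_2/(t-1)$ for arbitrarily large $t$. Once $t-1\ge c_2/c_1$, the recursion preserves this bound. So $b_t=O(1/t)$, and $\mathcal R(w_t)=O(1/(t\ln t))$. ∎
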